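# GRAFT: Efficient Online Robust Learning of Gaussians and Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ sensors each report a $T$-dimensional vector, one coordinate per round, and that an $\varepsilon$-fraction of them are adversarial. After each round, the learner must irrevocably fix the part of its model that describes the new coordinate. We give a meta-algorithm, GRAFT, that makes ordinary learners such as least squares robust in this setting, with error independent of $T$.

For a Gaussian with unknown mean and covariance, GRAFT attains the optimal total variation error $O(\varepsilon)$ in polynomial time when the adversary adds sensors. When the adversary may also delete sensors, it attains error $O(\varepsilon+\varepsilon\log(1/\varepsilon)/m)$ in time $(T/\varepsilon)^{O(m)}$, and hence optimal error in quasi-polynomial time. The previously published efficient online algorithm estimates only the mean, and its error bound grows with $T$. We prove similar guarantees for autoregressive softmax models.

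## 1 Introduction

Robust estimators for high-dimensional data usually inspect every coordinate of a sample before deciding how much to trust it. This is impossible when coordinates arrive over time and estimates are needed along the way.

Consider two examples. A sensor network must publish each day's average reading, along with its correlations with earlier days, although some sensors have been compromised. A longitudinal survey must report after each wave how the new answers depend on the old ones, although some respondents are fake. In both cases the same sources are corrupt throughout, and published estimates cannot be withdrawn. One could rerun an offline robust estimator in every round and keep its newest entries, but this only guarantees $\sqrt T$ times the offline error. We therefore ask:

*Can an efficient algorithm learn a whole distribution online, with the error of the best offline robust estimator?*

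We answer this question with an algorithm, GRAFT, that is:

- **Accurate:** its error does not depend on the number of rounds, and can be made optimal up to a constant.
- **Efficient:** it reaches optimal error in polynomial time under additive contamination, and in quasi-polynomial time under strong contamination.
- **General:** it only prepares a weighted dataset for a non-robust base learner. We apply it to Gaussians and to autoregressive softmax models.

GRAFT compares the data with synthetic samples from a rough model. It cuts out regions where the two disagree, fills the newly cut regions with synthetic samples, and runs the base learner. The result is a better model, which can serve as the rough model for another copy of the algorithm.

### 1.1 Comparison to Prior Work

Kane, Diakonikolas, Xiao and Liu [KDXL24] introduced the online model, for mean estimation under strong contamination. For identity-covariance Gaussians, they give an efficient algorithm with error $O(\varepsilon\sqrt{\log(1/\varepsilon)}\log T)$, and an algorithm with error $O(\varepsilon)$ that uses exponentially many samples. They ask whether error $\tilde O(\varepsilon)$ can be achieved efficiently, and what the optimal error is when the covariance is unknown. Theorem 2.5 answers both questions, and does so for the harder task of also committing to the covariance online.

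Offline, a Gaussian can be learned in polynomial time with error $O(\varepsilon\log^{3/2}(1/\varepsilon))$ [DKK+16], and its covariance with error $O(\varepsilon\log(1/\varepsilon))$ [CDGW19]. Statistical query lower bounds indicate that the latter rate is the best possible in polynomial time under strong contamination [DKS17]. Under additive contamination, [DKK+18] obtain error $O(\varepsilon)$ in time quasi-polynomial in $1/\varepsilon$. Polynomial time suffices when the covariance is known [DKK+18, DKPP23]. Error $\Omega(\varepsilon)$ is unavoidable in both models [CGR18]. For balanced Bayesian networks of bounded in-degree, [CDKS18] obtain error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ offline.

Several of our ingredients have precedents.

- Filtering with polynomial tests against a reference distribution appears in [DKS18, KSTV25]. Our filter has the same form as that of [KSTV25], with a different removal rule.
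- Wrapping a filter around a black-box learner appears in [DKK+19].
- Iteratively improving a rough covariance estimate appears in [DKK+18, CDGW19].
- High-degree moments are used to reach error $O(\varepsilon)$ for the mean in [DKS17].
- Imputing missing data from a fitted model is the idea behind EM [DLR77].
- Our summation over rounds adapts the dyadic argument of Christ and Kiselev [CK01] to signed measures. A recursion over rounds also underlies the $\log T$ bound of [KDXL24].

## 2 Framework and Algorithm

### 2.1 Formal Setting

Let $P$ be an unknown distribution over sequences $x=(x_1,\dots,x_T)$, and let $P_t$ be the law of the prefix $x_{\le t}$. We regard sets and functions of prefixes as sets and functions of whole sequences. We write $\nu(f)=\int f\,d\nu$, and $\|f\|_q$ for the norm in $L^q(P)$. Running times count arithmetic operations on real numbers.

**Definition 2.1 (Online learning under contamination).** Under *additive* contamination, a fixed number $n'\ge(1-\varepsilon)n$ of sequences are drawn independently from $P$. An adversary sees them and adds $n-n'$ arbitrary sequences. Under *strong* contamination, $n$ sequences are drawn, and the adversary replaces up to $\varepsilon n$ of them.

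In round $t$, the learner sees coordinate $t$ of all $n$ sequences and commits to a conditional law $\hat P(x_t\mid x_{<t})$. These laws define a distribution $\hat P$, and the error is $d_{TV}(\hat P,P)$.

For a Gaussian, the learner thus commits in round $t$ to $\hat\mu_t$ and $\hat\Sigma_{t,1},\dots,\hat\Sigma_{t,t}$. If a round reveals several coordinates, they can be processed one at a time.

Let $Q$ and $P_n$ be the empirical distributions of the observed and the clean data. In both models,
$$Q-P_n=B-E,$$
where $B$ and $E$ are nonnegative measures of mass at most $\varepsilon$, and $E\le P_n$. Under additive contamination we moreover have $E\le\varepsilon P_n$.

The error of the base learner will be controlled by the averages of the score functions of the true model. The algorithm does not know these functions.

**Assumption 2.2 (Scores).** There are vector-valued functions $s_t(x_{\le t})$ with $\mathbb E_P[s_t\mid x_{<t}]=0$ and a constant $\kappa\ge1$ with the following property. For all $a=(a_1,\dots,a_T)$ and $q\ge1$, the function $S_a=\sum_t\langle a_t,s_t\rangle$ satisfies $\|S_a\|_q\le\kappa q\|a\|$.

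Let $\mathcal A_t=\{a:\|a\|\le1,\ a_i=0\text{ for }i>t\}$. We set
$$\beta=0\ \text{ (additive contamination)},\qquad \beta=\sup_{a\in\mathcal A_T}\|S_a\|_{\ln(1/\varepsilon)}\ \text{ (strong contamination)}.$$

**Definition 2.3 ($\rho$-accurate reference).** Fix parameters $d$ and $\Lambda\ge2$. A $\rho$-accurate reference supplies three objects in each round $t$.

- **(R1)** An efficiently samplable distribution $R_t$, with the same null sets as $P_t$, such that
$$\|dR_t/dP_t-1\|_{L^4(P_t)}\le\rho,\qquad\|dP_t/dR_t-1\|_{L^4(R_t)}\le\rho.$$
- **(R2)** A space $F_t\supseteq F_{t-1}$ that contains the constants and is spanned by at most $d$ efficiently computable functions of $x_{\le t}$. For every $a\in\mathcal A_t$, some $f\in F_t$ satisfies $|S_a-f|\le1$ everywhere.
- **(R3)** A set $K_t=\{g\ge0\}$, with $g\in F_t$, such that $P(K_t^c)\le\varepsilon^2/T$ and $|S_a|\le\Lambda$ on $K_t$ for all $a\in\mathcal A_t$.

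The reference may depend on the data. The $R_t$ need not be marginals of a common distribution, so they can come from separate runs of an offline estimator.

Fix an even integer $m\ge4$, and let $V_t$ be the span of all products of $m$ elements of $F_t$. Let $\mathcal G$ be a class of functions, fixed in advance, that contains every possible $V_t$ and every function $\langle a_t,s_t\rangle$. A *basic set* is a set $\{g>\tau\}$ or $\{g<\tau\}$ with $g\in\mathcal G$, or the complement of one. Let $N$ be the VC dimension of the basic sets.

### 2.2 Algorithm and Theory

The algorithm maintains a shrinking region $M_t$ in which it trusts the data. Put $\Gamma=(2\Lambda)^m$ and $\eta=\varepsilon/\Gamma$.

> **Algorithm 1: GRAFT$(\varepsilon,\rho,m)$**
>
> Let $M_0$ be the whole space. In round $t=1,\dots,T$:
> 1. Receive the new coordinates and the reference $(R_t,F_t,K_t)$.
> 2. Draw $n$ fresh synthetic points from $R_t$. Call their empirical distribution $\hat R_t$.
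> 3. Set $M_t=\text{FILTER}(M_{t-1}\cap K_t)$ and $D_t=(M_{t-1}\cap K_t)\setminus M_t$.
> 4. Form the weighted set of prefixes $\nu_t=1_{M_t}Q+1_{D_t}\hat R_t$.
> 5. Run the base learner on $\nu_t$, and commit to the conditional law it returns.

> **Algorithm 2: FILTER$(M)$**
>
> 1. Find $g\in V_t$ that maximizes $(Q-\hat R_t)(1_Mg)$ to within $\rho$, subject to $\hat R_t(1_Mg^2)\le1$ and to $|g|\le\Gamma$ at all observed and synthetic points in $M$.
> 2. Look for $\tau\ge0$ and a set $A=M\cap\{g>\tau\}$ or $A=M\cap\{g<-\tau\}$ with
> $$|Q(A)-\hat R_t(A)|>2\rho\,\hat R_t(A)^{3/4}+\eta.\tag{1}$$
> 3. If there is such a set, *cut* it by setting $M\leftarrow M\setminus A$, and go to Step 1. Otherwise return $M$.

**Theoretical Guarantees.** Our general result bounds the bias of the scores over all rounds together.

**Theorem 2.4.** *Let $\varepsilon\le1/3$ and $\varepsilon\le\rho\le1$, let Assumption 2.2 hold, and let $n\ge\mathrm{poly}(N,T,\Gamma,1/\varepsilon)\log(2/\alpha)$. With probability at least $1-\alpha$ the following is true. If the reference is $\rho$-accurate, then GRAFT computes $\nu_1,\dots,\nu_T$ in time $\mathrm{poly}(n,d^m)$, and:*

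*(i) $\ \mathcal E:=\big(\sum_t\|\nu_t(s_t)\|^2\big)^{1/2}=O\big(\kappa\sqrt{\varepsilon\rho}+\varepsilon\beta/m\big)$;*

*(ii) $\ \nu_t(h)\ge P_n(h)-7\varepsilon/\rho$ for every $t$ and every $[0,1]$-valued function $h$ of $x_{\le t}$.*

**Concrete Applications.** A reference of accuracy $\rho$ thus yields a model of accuracy about $\sqrt{\varepsilon\rho}+\varepsilon\beta/m$. Chaining copies of GRAFT gives our two main results.

**Theorem 2.5 (Gaussians).** *Let $P=\mathcal N(\mu,\Sigma)$ on $\mathbb R^T$, with $\mu$ and $\Sigma\succ0$ arbitrary and unknown. Let $\varepsilon$ be below an absolute constant, and let $m\ge4$ be even. There is an online learner that uses $(T/\varepsilon)^{O(m)}$ samples and time, and outputs a Gaussian $\hat P$ such that, with probability at least $9/10$,*
$$d_{TV}(\hat P,P)=\begin{cases}O(\varepsilon)&\text{under additive contamination, already for }m=4,\\[2pt] O\big(\varepsilon+\varepsilon\log(1/\varepsilon)/m\big)&\text{under strong contamination.}\end{cases}$$
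*The same bounds hold for $\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$.*

For the second result, let the $x_t$ lie in a finite alphabet $\mathcal X$, and let $\phi_t:\mathcal X^t\to\mathbb R^k$ be known, efficiently computable features with $\|\phi_t\|\le1$. The *autoregressive softmax model* $P_\theta$ is defined by
$$P_\theta(x_t\mid x_{<t})\propto\exp\langle\theta_t,\phi_t(x_{\le t})\rangle,\qquad\|\theta_t\|\le b.$$
Let $H_t^\theta(x_{<t})$ be the conditional covariance of $\phi_t$ given $x_{<t}$ under $P_\theta$.

**Theorem 2.6 (Softmax models).** *Fix constants $b,\lambda>0$. Let $P=P_{\theta^*}$ satisfy $\mathbb E_PH_t^{\theta^*}\succeq\lambda I$ for all $t$. Let $\varepsilon\le\varepsilon_0(b,\lambda)$, and let $m\ge4$ be even. There is an online learner that uses $(kT|\mathcal X|/\varepsilon)^{O(m)}$ samples and time and, with probability at least $9/10$, has error*

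- *$O(\varepsilon)$ under additive contamination, already for $m=4$;*
- *$O(\varepsilon+\varepsilon\sqrt{\log(1/\varepsilon)}/m)$ under strong contamination.*

*The constants in these error bounds depend only on $b$ and $\lambda$.*

This class includes balanced binary Bayesian networks with a known graph of bounded in-degree, revealed in topological order. It also allows features that depend on the entire history.

### 2.3 Overview of GRAFT and its Analysis

A standard filter discards about as many good points as bad ones, so it can only cut far out in the tails. GRAFT is willing to discard about $1/\rho$ good points for each corrupted point. It may therefore lose a small constant fraction of the clean data, which would ordinarily cause constant bias.

Two facts prevent this. First, a region cut in an earlier round depends only on $x_{<t}$, so its removal leaves the conditional law of $x_t$ unchanged. Second, the region $D_t$ cut in the current round is refilled from $R_t$, at a cost of $O(\rho\sqrt{P(D_t)})$. The regions $D_t$ have total mass $O(\varepsilon/\rho)$, so these costs have Euclidean norm $O(\sqrt{\varepsilon\rho})$.

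It remains to bound the effect of the corruptions that survive. The filter certifies that $Q-P_n$ has small moments up to degree $m$ on $M_t$. Using a Chebyshev polynomial, we split each $S_a$ into a part bounded by $O(u)$ and a remainder whose integral against $Q-P_n$ is of order $1/u^2$. We then decompose the rounds dyadically. The decay $1/u^2$ makes the contributions of the dyadic levels decrease geometrically, so no factor $\log T$ appears.

## 3 Discussion

For the models above, committing to estimates online costs only a constant factor in error, even for efficient algorithms. Two limitations remain.

**Fewer samples.** Our sample complexity is a large polynomial, whereas $\tilde O(T^2/\varepsilon^2)$ samples suffice to learn a Gaussian offline. We do not know whether an efficient online learner can attain optimal error with so few.

**More general models.** We rely on sub-exponential scores and on the ability to sample from a fitted model. It would be useful to handle rare events, and regression problems in which the law of the covariates is not modeled.

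# Appendix

Section A collects the known results that we use. Section B proves Theorem 2.4, and Section C derives Theorems 2.5 and 2.6.

## A Preliminaries

**Fact A.1 ([BEHW89, DL01]).** Intersections of $J\ge2$ sets from a class of VC dimension $N$ have VC dimension $O(NJ\log J)$. For a class of VC dimension $v$, the empirical measure of $O((v+\log(1/\alpha))/\gamma^2)$ samples is uniformly within $\gamma$ of the true measure, with probability $1-\alpha$.

**Fact A.2 (Hypercontractivity [O'D14]).** Under a Gaussian measure, every polynomial $f$ of degree at most two satisfies $\|f\|_q\le q\|f\|_2$ for all $q\ge1$.

For Gaussians $P=\mathcal N(\mu,\Sigma)$ and $R=\mathcal N(\mu',\Sigma')$, define
$$\operatorname{dist}(R,P)=\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F.$$

**Fact A.3.** Given $\mathrm{poly}(t,1/\varepsilon,\log(1/\alpha))$ strongly contaminated samples from a Gaussian $P$ on $\mathbb R^t$, a polynomial-time algorithm finds, with probability $1-\alpha$, a Gaussian $R$ with $d_{TV}(R,P)=O(\varepsilon\log^{3/2}(1/\varepsilon))$ [DKK+16]. If $d_{TV}(R,P)$ is below an absolute constant, then $\operatorname{dist}(R,P)=O(d_{TV}(R,P))$ [DMR18, AAL23].

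**Fact A.4 ([DKK+17, SCV18]).** Let $\varepsilon$ be below an absolute constant. Suppose that a $(1-\varepsilon)$-fraction of a set of vectors has covariance at most $\sigma^2I$. Given $\varepsilon$ and $\sigma$, a polynomial-time algorithm finds the mean of that fraction to within $O(\sigma\sqrt\varepsilon)$.

We will verify (R1) with the following lemma.

**Lemma A.5.** *Let $\ell=\log(dR/dP)$. If $\delta\le1/(8e)$ and $\|\ell\|_q\le\delta q$ for all $q\ge1$, then $\|dR/dP-1\|_4\le8e\delta$.*

*Proof.* Since $j!\ge(j/e)^j$, we have $\|e^\ell-1\|_4\le\sum_{j\ge1}\|\ell\|_{4j}^j/j!\le\sum_{j\ge1}(4e\delta)^j\le8e\delta$. ∎

Finally, (R1) and Hölder's inequality give, for every set $A$ and function $h$ of $x_{\le t}$,
$$|P(A)-R_t(A)|\le\rho R_t(A)^{3/4},\qquad P(A)\le2R_t(A)^{3/4},\qquad R_t(h)\le2\|h\|_2.\tag{2}$$

## B General Analysis of GRAFT

**Deterministic Regularity Conditions.** Let $J=T+\lceil4\Gamma\rceil+2$ and $\gamma=(\varepsilon/(8T\Gamma))^2$.

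**Assumption B.1.** Every intersection $A$ of at most $J$ basic sets satisfies $|P_n(A)-P(A)|\le\gamma$. If $A$ depends only on $x_{\le t}$, then also $|\hat R_t(A)-R_t(A)|\le\gamma$.

The class of such sets is fixed in advance, and the synthetic points are drawn after $R_t$ is chosen. By Fact A.1 and a union bound over $t$, Assumption B.1 holds with probability $1-\alpha$ at the sample size of Theorem 2.4. For the rest of this section we assume that it holds and that the reference is $\rho$-accurate.

We record one consequence. Let $M$ be an intersection of fewer than $J$ basic sets, and let $g\in\mathcal G$ satisfy $|g|\le G$ on $M$. Integrating over the level sets of $g$ gives
$$|(P_n-P)(1_Mg)|\le2\gamma G,\qquad|(P_n-P)(1_Mg^2)|\le2\gamma G^2.\tag{3}$$
The same holds for $\hat R_t-R_t$ when $M$ and $g$ depend only on $x_{\le t}$.

### B.1 Proof of Theorem 2.4

Write $\omega=Q-P_n=B-E$. Then $|\omega|\le B+E$, which has mass at most $2\varepsilon$. For a sufficiently large absolute constant $C_0$, put
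$$u_0=C_0\big(\kappa(\rho/\varepsilon)^{1/3}+\beta/m\big).$$

We need three lemmas. The first bounds what the filter removes. The second describes the corruption that remains in a single round. The third adds up its effect over all rounds.

**Lemma B.2.** *GRAFT makes fewer than $4\Gamma$ cuts in total, and $\sum_tP(D_t)\le4\varepsilon/\rho$.*

**Lemma B.3.** *For every $r\le T$, $a\in\mathcal A_r$ and $u\ge u_0$, there is a decomposition $S_a=h+w$ such that $|h|\le2u$ everywhere and*
$$|\omega(1_{M_t}w)|\le\varepsilon u_0^3/u^2\quad\text{for all }t\ge r.$$

**Lemma B.4.** *For every $a\in\mathcal A_T$, we have $\big|\sum_t\omega(1_{M_t}\langle a_t,s_t\rangle)\big|\le60\,\varepsilon u_0$.*

**Proof of Theorem 2.4 assuming Lemmas B.2 and B.4.** By Lemma B.2, each $M_t$ and each $M_{t-1}\cap K_t$ is an intersection of fewer than $J$ basic sets, so (3) applies to them.

*Running time.* Step 1 of FILTER runs at most $T+4\Gamma$ times. It is a convex program in the vector of values of $g$ at no more than $2n$ points. This vector ranges over a known subspace. Within that subspace, the feasible set lies between the $\ell_\infty$ balls of radii $1$ and $\Gamma$. The ellipsoid method therefore finds a feasible, $\rho$-optimal point in polynomial time. Step 2 only needs to try $\tau=0$ and the values of $|g|$ at these points.

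*Part (ii).* We have $\nu_t\ge1_{M_t}(P_n-E)$, so $\nu_t(h)\ge P_n(h)-P_n(M_t^c)-\varepsilon$. By (R3) and Lemma B.2, $P_n(M_t^c)\le\gamma+\varepsilon^2+4\varepsilon/\rho$. The claim follows.

*Part (i).* Fix $a\in\mathcal A_T$ and let $f_t=\langle a_t,s_t\rangle$. It suffices to bound $\sum_t\nu_t(f_t)$. By definition,
$$\nu_t(f_t)=\omega(1_{M_t}f_t)+P_n(1_{M_t}f_t)+\hat R_t(1_{D_t}f_t).$$
Note that $|f_t|\le\Lambda$ on $K_t$, and that $1_{D_t}=1_{M_{t-1}\cap K_t}-1_{M_t}$. By (3), replacing $P_n$ and $\hat R_t$ by $P$ and $R_t$ changes the sum over $t$ by at most $6\gamma\Lambda T\le\varepsilon$.

The set $M_{t-1}$ depends only on $x_{<t}$, so $P(1_{M_{t-1}}f_t)=0$. Therefore
$$P(1_{M_t}f_t)+R_t(1_{D_t}f_t)=(R_t-P)(1_{D_t}f_t)-P(1_{M_{t-1}\setminus K_t}f_t).$$
By Hölder's inequality, the absolute value of the right side is at most
$$\rho\|f_t\|_4P(D_t)^{1/2}+\|f_t\|_2P(K_t^c)^{1/2}\le\kappa\|a_t\|\Big(4\rho P(D_t)^{1/2}+2\varepsilon/\sqrt T\Big).$$
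By Cauchy–Schwarz and Lemma B.2, these terms sum to at most $8\kappa\sqrt{\varepsilon\rho}+2\kappa\varepsilon$. Adding the bound of Lemma B.4 gives
$$\Big|\sum_t\nu_t(f_t)\Big|\le60\varepsilon u_0+8\kappa\sqrt{\varepsilon\rho}+3\kappa\varepsilon.$$
Since $\varepsilon\le\varepsilon^{2/3}\rho^{1/3}\le\sqrt{\varepsilon\rho}$, this proves (i). ∎

**Proof of Lemma B.2.** Let $A$ be one of the first $\lceil4\Gamma\rceil$ sets cut, say in round $t$. It is an intersection of at most $J$ basic sets. By (1), (2) and Assumption B.1,
$$|\omega(A)|>2\rho\big(R_t(A)^{3/4}-\gamma^{3/4}\big)+\eta-\rho R_t(A)^{3/4}-2\gamma\ \ge\ \frac\rho2P(A)+\frac\eta2.$$
The last step uses $4\gamma^{3/4}\le\eta/2$ and the second inequality in (2).

The cut sets are disjoint, so the values $|\omega(A)|$ sum to at most $2\varepsilon$. Hence there are fewer than $4\varepsilon/\eta=4\Gamma$ cuts, and their total $P$-mass is at most $4\varepsilon/\rho$. Finally, $D_t$ is the union of the sets cut in round $t$. ∎

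**Proof of Lemma B.3.** Choose $f\in F_r$ with $|S_a-f|\le1$. Then $\|f\|_q\le2\kappa q$ for all $q\ge1$. Fix $t\ge r$ and write $M=M_t$. Since $M\subseteq K_r$, we have $|f|\le2\Lambda$ on $M$. So for $1\le j\le m$, the function $f^j$ lies in $V_t$ and is bounded by $\Gamma$ on $M$.

*Step 1: what the filter certifies.* Let $g$ be the last function found by FILTER in round $t$. None of its level sets satisfies (1), and $\hat R_t(M\cap\{|g|>\tau\})\le\min(1,\tau^{-2})$. Integrating over levels,
$$|(Q-\hat R_t)(1_Mg)|\le2\int_0^\Gamma\big(2\rho\min(1,\tau^{-3/2})+\eta\big)\,d\tau\le12\rho+2\varepsilon\le14\rho.$$
So every feasible function has objective value at most $15\rho$.

*Step 2: signed moments.* By (2) and (3),
$$\hat R_t(1_Mf^{2j})\le2\|f\|_{4j}^{2j}+2\gamma\Gamma^2\le4(8\kappa j)^{2j}.$$
Thus $\pm f^j/(2(8\kappa j)^j)$ are feasible, and $|(Q-\hat R_t)(1_Mf^j)|\le30\rho(8\kappa j)^j$. Next, (R1) gives
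$$|(R_t-P)(1_Mf^j)|\le\rho\|f^j\|_{4/3}\le\rho(8\kappa j)^j.$$
The two sampling errors from (3) total at most $4\gamma\Gamma\le\rho$. We conclude that
$$|\omega(1_Mf^j)|\le32\rho(8\kappa j)^j\qquad(1\le j\le m).\tag{4}$$

*Step 3: deleted points.* We claim that
$$E(1_Mf^m)\le3\varepsilon\big(e(5\kappa m+\beta)\big)^m.\tag{5}$$
Under additive contamination, $E\le\varepsilon P_n$. The left side is then at most $\varepsilon((2\kappa m)^m+2\gamma\Gamma)$, which suffices.

Under strong contamination, let $q=\max(2m,\ln(1/\varepsilon))$, so that $\|f\|_q\le5\kappa m+\beta$. Since $E\le P_n$ and $E$ has mass at most $\varepsilon$,
$$E(M\cap\{|f|>\tau\})\le\min\big(\varepsilon,(\|f\|_q/\tau)^q\big)+2\gamma.$$
The two terms of the minimum are equal at $\tau_0=\varepsilon^{-1/q}\|f\|_q\le e\|f\|_q$. Integrating against $m\tau^{m-1}d\tau$ over $[0,2\Lambda]$ gives at most $\varepsilon\tau_0^m\big(1+\frac m{q-m}\big)+2\gamma\Gamma$. This proves (5).

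*Step 4: the decomposition.* Let $D=m-1$, which is odd, and let $T_D$ be the Chebyshev polynomial of degree $D$. Define
$$p(z)=\pm u\,T_D\big(z/(Du)\big),$$
with the sign chosen so that $p'(0)=1$. For odd $j\le D$, the coefficient of $z^j$ in $T_D$ has absolute value
$$D(D^2-1^2)(D^2-3^2)\cdots(D^2-(j-2)^2)/j!\le D^j/j!.$$
Also, $|T_D(z)|\le1$ for $|z|\le1$, and $|T_D(z)|\le(2|z|)^D$ for $|z|\ge1$. Therefore:

- (a) $z-p(z)=\sum_{j=3}^Dc_jz^j$ with $|c_j|\le u^{1-j}/j!$;
- (b) $|p(z)|\le u$ for $|z|\le Du$;
- (c) $|p(z)|\le u\,(2|z|/(Du))^D\le u\,(3z/(mu))^m$ for $|z|>Du$.

Set
$$w=\big(f-p(f)\big)+p(f)1\{|f|>Du\},\qquad h=S_a-w.$$
These functions do not depend on $t$. By (b), $|h|\le1+u\le2u$.

For the first part of $w$, we combine (a) with (4). As $u\ge16e\kappa$,
$$\big|\omega\big(1_M(f-p(f))\big)\big|\le32\rho u\sum_{j\ge3}(8e\kappa/u)^j=O(\rho\kappa^3/u^2).$$
For the second part, we combine (c), (4) and (5) with $|\omega|\le B+E=\omega+2E$:
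$$\big|\omega\big(1_M\,p(f)1\{|f|>Du\}\big)\big|\le32\rho u\Big(\frac{24\kappa}u\Big)^m+6\varepsilon u\Big(\frac{3e(5\kappa+\beta/m)}u\Big)^m.$$
Both ratios are at most $1$ because $u\ge u_0$, so we may replace the exponents $m$ by $3$. Altogether,
$$|\omega(1_Mw)|=O\big(\rho\kappa^3+\varepsilon(\kappa+\beta/m)^3\big)/u^2.$$
This is at most $\varepsilon u_0^3/u^2$ when $C_0$ is large enough. ∎

**Proof of Lemma B.4.** Let $f_t=\langle a_t,s_t\rangle$ and $M_{T+1}=\emptyset$. For an interval of rounds $[i,j]$, define its *weight* to be $\sum_{t=i}^j\|a_t\|^2$, and let
$$Z[i,j]=\sum_{t=i}^j\omega\big(1_{M_t\setminus M_{j+1}}f_t\big).$$
We must bound $Z[1,T]$.

Every nonempty interval $[i,j]$ contains an index $r$ such that $[i,r-1]$ and $[r+1,j]$ each have at most half of its weight. Because the sets $M_t$ are nested,
$$Z[i,j]=Z[i,r-1]+Z[r+1,j]+\omega\Big(1_{M_r\setminus M_{j+1}}\sum_{t=i}^rf_t\Big).\tag{6}$$
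Apply (6) recursively, starting from $[1,T]$, until all intervals are empty. At depth $l\ge0$ there are at most $2^l$ disjoint intervals, each of weight at most $2^{-l}$. Their sets $M_r\setminus M_{j+1}$ are also disjoint.

For an interval at depth $l$, we have $\sum_{t=i}^rf_t=2^{-l/2}S_{a'}$ for some $a'\in\mathcal A_r$. Apply Lemma B.3 to $a'$ with $u=2^{l/3}u_0$, using its bound for both $M_r$ and $M_{j+1}$. (The bound is trivial for $M_{T+1}$.) The last term of (6) is then at most
$$2^{-l/2}\Big(2u\,|\omega|(M_r\setminus M_{j+1})+2\varepsilon u_0^3/u^2\Big)$$
in absolute value. The intervals at depth $l$ together contribute at most
$$2^{-l/2}\big(4\varepsilon u+2^{l+1}\varepsilon u_0^3/u^2\big)=6\varepsilon u_0\,2^{-l/6}.$$
Since $\sum_{l\ge0}2^{-l/6}<10$, the lemma follows. ∎

## C Applications of the General Algorithm

### C.1 Chaining Copies of GRAFT

Consider a model class with a parameter distance $\operatorname{dist}$ and a polynomial-time base learner. Suppose that Assumption 2.2 holds. Suppose also that there are constants $0<c\le1\le C$ for which the following hold, outside an event of probability at most $1/20$.

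- **(P1) References.** Let $\delta\le c$ and $\max(\varepsilon,C\delta)\le\rho\le1$. Any models $R_1,\dots,R_T$ with $\operatorname{dist}(R_t,P_t)\le\delta$ can be extended, online and efficiently, to a $\rho$-accurate reference.
- **(P2) Base learner.** If $\varepsilon/\rho\le c$, $\mathcal E\le c$, and part (ii) of Theorem 2.4 holds, then the output satisfies $\operatorname{dist}(\hat P_t,P_t)\le C(\mathcal E+\varepsilon)$ for all $t$.
- **(P3) Warm start.** For each $t$, a polynomial-time offline algorithm, run on the first $t$ coordinates, returns a model within distance $C\sqrt\varepsilon$ of $P_t$.

**Proposition C.1.** *For small enough $\varepsilon$, an online learner made of $O(\log(1/\varepsilon))$ copies of GRAFT has error $O(\varepsilon(1+\beta/m))$, in both $\operatorname{dist}$ and total variation, with probability at least $9/10$. The constants depend only on $c$, $C$ and $\kappa$.*

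*Proof.* Let $\rho_j=2^{-j}C^2\sqrt\varepsilon$ and $\rho_*=C_*\varepsilon(1+\beta/m)$, where $C_*$ is a large constant. Since $\beta\le\kappa\ln(1/\varepsilon)$, we have $\rho_*\le\rho_0\le c$ for small $\varepsilon$.

For each $j$ with $\rho_j\ge\rho_*$, run a copy of GRAFT with parameter $\rho_j$. Within round $t$, the copies run in increasing order of $j$. Copy $0$ takes $R_t$ from (P3). Copy $j+1$ takes as $R_t$ the model of $x_{\le t}$ to which copy $j$ has just committed. The learner outputs the commitments of the last copy. We choose $\alpha$ so that Theorem 2.4 holds for all copies with probability $19/20$.

We show by induction that the models given to copy $j$ are within distance $\rho_j/C$ of the truth. For $j=0$ this is (P3). If it holds for $j$, then the reference of copy $j$ is $\rho_j$-accurate by (P1). Theorem 2.4 and $\rho_j\ge\rho_*$ give
$$\mathcal E+\varepsilon=O\big(\kappa\rho_j/\sqrt{C_*}\big)\le\rho_j/(2C^2)$$
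for large $C_*$. Also $\varepsilon/\rho_j\le1/C_*\le c$. By (P2), the output of copy $j$ is within distance $\rho_{j+1}/C$ on every prefix.

The final output is therefore within distance $\rho_*/C$ of $P$. By (P1) and (R1), its total variation error is at most $\rho_*$. ∎

### C.2 Gaussians: Proof of Theorem 2.5

Write $\Sigma=LL^\top$ with $L$ lower triangular, and let $\xi=L^{-1}(x-\mu)$. Under $P$, the vector $\xi$ is standard Gaussian, and $\xi_{\le t}$ is an invertible affine function of $x_{\le t}$. Define
$$z_t=(1,\xi_1,\dots,\xi_{t-1}),\qquad s_t=\big(\xi_tz_t,\ (\xi_t^2-1)/\sqrt2\big).$$
Each $s_t$ has conditional mean zero, and the coordinates of $s_1,\dots,s_T$ are orthonormal polynomials of degree at most two. By Fact A.2, Assumption 2.2 holds with $\kappa=1$, and $\beta\le\ln(1/\varepsilon)$.

Let $F_t$ be the polynomials of degree at most two in $x_{\le t}$, and let $\mathcal G$ be the polynomials of degree at most $2m$. Then $d=O(T^2)$ and $N=(T+1)^{O(m)}$.

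**Verifying (P1).** Condition (R2) holds because $S_a\in F_t$ for $a\in\mathcal A_t$.

For (R1), write $R_t=\mathcal N(\mu',\Sigma')$ in the coordinates $\xi$, so that $\|\mu'\|+\|\Sigma'-I\|_F\le\delta$. Up to an additive constant,
$$\log(dR_t/dP_t)=\tfrac12\xi^\top(I-\Sigma'^{-1})\xi+\langle\Sigma'^{-1}\mu',\xi\rangle.$$
This function has variance $O(\delta^2)$ under $P_t$. Its mean is $-\mathrm{KL}(P_t\|R_t)$, which has absolute value $O(\delta^2)$. Fact A.2 and Lemma A.5 give the first inequality in (R1). The second follows by symmetry, since $\operatorname{dist}(P_t,R_t)=O(\delta)$.

For (R3), let $K_t$ consist of the points whose squared Mahalanobis distance from the mean of $R_t$, in the covariance of $R_t$, is at most $W=4T^2/\varepsilon^2$. For $c\le1/2$, this squared distance has $P$-expectation at most $2(t+1)\le4T$. So $P(K_t^c)\le\varepsilon^2/T$ by Markov's inequality. On $K_t$ we have $\|\xi_{\le t}\|^2\le4W$, and hence
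$$S_a^2\le\sum_{i\le t}\|s_i\|^2=\tfrac12\big(\|\xi_{\le t}\|^4+t\big)\le9W^2\qquad(a\in\mathcal A_t).$$
We may thus take $\Lambda=3W$.

**Verifying (P2).** The base learner regresses $x_t$ on $(1,x_{<t})$ by least squares under $\nu_t$. It uses the average squared residual as the conditional variance. This procedure is affine equivariant, so we analyze it in the coordinates $\xi$. There it outputs $\mathcal N(\langle b_t,z_t\rangle,v_t)$, where
$$G_t=\nu_t(z_tz_t^\top),\qquad b_t=G_t^{-1}\nu_t(\xi_tz_t),\qquad v_t=\frac{\nu_t(\xi_t^2)-\langle b_t,\nu_t(\xi_tz_t)\rangle}{\nu_t(1)}.$$

We first bound $G_t$ from below. For a unit vector $y$, the variable $Y=\langle y,z_t\rangle$ has $P(Y^2)=1$ and $P(Y^4)\le3$. The Paley–Zygmund inequality gives $P(Y^2>1/2)\ge1/12$. By Fact A.1, with probability $99/100$ we have $P_n(Y^2>1/2)\ge1/15$ for all $y$ and $t$. Part (ii) of Theorem 2.4 then gives $\nu_t(Y^2>1/2)\ge1/20$ for small $c$. Hence $G_t\succeq I/40$, and in particular $\nu_t(1)\ge1/40$.

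Put $e_t=\|\nu_t(s_t)\|$, which is at most $1/40$ for small $c$. Then
$$\|b_t\|\le40e_t,\qquad|v_t-1|\le40\big(\sqrt2e_t+40e_t^2\big)\le100e_t.$$
Under $\hat P$, we have $\xi=b_0+A\xi+\operatorname{diag}(v)^{1/2}\zeta$, where $\zeta$ is standard Gaussian. Here $b_0$ collects the intercepts of the $b_t$, and the strictly lower triangular matrix $A$ collects their slopes. The quantities $\|b_0\|$, $\|A\|_F$ and $\|\operatorname{diag}(v)-I\|_F$ are all $O(\mathcal E)$.

The mean of $\hat P$ is $(I-A)^{-1}b_0$, and its covariance is $(I-A)^{-1}\operatorname{diag}(v)(I-A)^{-\top}$. Thus $\operatorname{dist}(\hat P,P)=O(\mathcal E)$ for small $c$. The same argument applies to every prefix.

**Verifying (P3).** Additive contamination is a special case of strong contamination. So in both models, (P3) follows from Fact A.3 with $\alpha=1/(100T)$.

Since $N$, $d^m$ and $\Gamma$ are all $(T/\varepsilon)^{O(m)}$, Theorem 2.5 now follows from Proposition C.1. ∎

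### C.3 Softmax Models: Proof of Theorem 2.6

We use $\operatorname{dist}(P_\theta,P_{\theta'})=\|\theta-\theta'\|$, restricted to the relevant prefix. Let
$$s_t^\theta=\phi_t-\mathbb E_\theta[\phi_t\mid x_{<t}],\qquad s_t=s_t^{\theta^*}.$$
The loss $-\log P_\theta(x_t\mid x_{<t})$ has gradient $-s_t^\theta$ and Hessian $H_t^\theta\preceq I$ in $\theta_t$. The conditional probabilities of any two models differ by a factor of at most $e^{4b}$. It follows that, pointwise,
$$\|s_t^\theta-s_t\|\le\|\theta_t-\theta_t^*\|,\qquad H_t^\theta\succeq e^{-4b}H_t^{\theta^*}.\tag{7}$$

Since $\|s_t\|\le2$, Azuma's inequality gives $\|S_a\|_q=O(\sqrt q\,\|a\|)$. Thus $\kappa=O(1)$ and $\beta=O(\sqrt{\log(1/\varepsilon)})$.

Write $s=(s_1,\dots,s_T)$. The matrix $P(ss^\top)$ is block diagonal and at most $I$. By Hoeffding's inequality applied entrywise, polynomially many samples ensure that, with probability $99/100$,
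$$P_n(ss^\top)\preceq2I,\qquad\|P_n(s)\|\le\varepsilon,\qquad P_n(H_t^{\theta^*})\succeq\tfrac34\lambda I\ \text{ for all }t.\tag{8}$$
We condition on (8), and put $\lambda'=e^{-4b}\lambda/2$.

We round the entries of every fitted parameter toward zero to multiples of $\varepsilon/(kT)$. This preserves the constraints $\|\theta_t\|\le b$ and moves $\theta$ by at most $\varepsilon$.

**Verifying (P1).** Let $R_t$ have parameter $\theta^{(t)}$. On the first $t$ coordinates, Taylor's theorem gives
$$\big|\log(dR_t/dP_t)-S_{\theta^{(t)}-\theta^*}\big|\le\delta^2/2.$$
Lemma A.5 yields the first inequality in (R1). Exchanging the roles of the two models yields the second.

Let $F_t$ be spanned by $1$ and the coordinates of $s_i^{\theta^{(r)}}$ for $i\le r\le t$. For $a\in\mathcal A_t$, the function $f=\sum_{i\le t}\langle a_i,s_i^{\theta^{(t)}}\rangle$ lies in $F_t$. By (7), $|S_a-f|\le\delta\le1$, which gives (R2). For (R3), take $K_t$ to be the whole space and $\Lambda=2\sqrt T$.

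Each $V_t$ has dimension at most $(kT^2+1)^m$. Because of the rounding, there are at most $T(2bkT/\varepsilon+1)^{kT^2}$ possible spaces $V_t$. Let $\mathcal G$ be their union together with the span of the true scores. By Sauer's lemma, a union of $U$ classes of VC dimension $v$ has VC dimension $O(v+\log U)$. Hence $N=(kT/\varepsilon)^{O(m)}$.

**Verifying (P2).** The base learner minimizes $\nu_t(-\log P_\theta(x_t\mid x_{<t}))$ over $\|\theta_t\|\le b$. By (7), (8) and part (ii) of Theorem 2.4, this objective is $\lambda'$-strongly convex once $7c\le\lambda/4$. Its gradient at $\theta_t^*$ is $-\nu_t(s_t)$. So its minimizer lies within $\|\nu_t(s_t)\|/\lambda'$ of $\theta_t^*$.

We compute each minimizer to within $\varepsilon/T$ and round it. The total parameter error is then at most $\mathcal E/\lambda'+2\varepsilon$.

**Verifying (P3).** We use gradient descent with robustly estimated gradients, as in [PSBR20, DKK+19]. Fix $t$, and restrict all vectors to the first $t$ blocks. The clean empirical loss
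$$\mathcal L(\theta)=P_n\big(-\log P_\theta(x_{\le t})\big)$$
has Hessian between $\lambda'I$ and $I$ on the product of balls. Also, $\|\nabla\mathcal L(\theta^*)\|\le\varepsilon$ by (8).

Suppose we know that $\|\theta-\theta^*\|\le r$. By (7) and (8), the clean gradients $-s^\theta$ have second moment at most $(4+2r^2)I$. Deleting an $\varepsilon$-fraction of them at most doubles this bound. By Cauchy–Schwarz, it moves their mean by $O((1+r)\sqrt\varepsilon)$. Fact A.4 therefore estimates $\nabla\mathcal L(\theta)$ to within $O((1+r)\sqrt\varepsilon)$.

A projected gradient step of size $1$ then produces $\theta^+$ with
$$\|\theta^+-\theta^*\|\le(1-\lambda')r+\varepsilon+O\big((1+r)\sqrt\varepsilon\big)\le(1-\lambda'/2)r+O(\sqrt\varepsilon),$$
provided that $\varepsilon\le\varepsilon_0(b,\lambda)$. Starting from $\theta=0$ and $r=b\sqrt T$, we reach distance $O(\sqrt\varepsilon/\lambda')$ after $O_{b,\lambda}(\log(T/\varepsilon))$ steps.

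Theorem 2.6 now follows from Proposition C.1. ∎
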